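# How Much Data Can an Exact Sampler on the Sparse Simplex Leave Unread?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Cox–Ingersoll–Ross samplers for the probability simplex are judged by how closely they imitate the exact, full-data process. This paper asks whether the exact process needs the full data. Suppose that an algorithm must reproduce the law of a transition with stepsize $h$ on every dataset of $N$ categorical observations. Let $\theta$ be its output, and put $T=N\min_k\theta_k/(1-e^{-h})$. When $1\ll T\ll N^2$, we show that the largest number of observations it can leave unread is asymptotically $c_*\sqrt T$, where $c_*=2.485\ldots$ is explicit. The constant does not depend on the data, the prior, the starting point or the dimension, which may grow like any power of $N$. It is attained by a sampler built from Laguerre polynomials. When $T$ is bounded we find the optimal expected saving, and when $T\to0$ every observation must be read. Exact draws from a Dirichlet posterior are the case $h=\infty$.

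## 1 Introduction

Topic models such as latent Dirichlet allocation (Blei et al., 2003) require repeated draws of probability vectors over a large vocabulary. Many coordinates of these vectors are close to zero, and a pass through the data is expensive. Patterson and Teh (2013) addressed the cost with a stochastic gradient Langevin method on the simplex. Baker et al. (2018) removed its discretization error by using the Cox–Ingersoll–Ross process (Cox et al., 1985), with the category counts estimated from a subsample. Barile and Nemeth (2024) reduced the remaining subsampling error with a control variate, and reported accuracy close to that of the full-data process. Their control variate, however, contains the full-data counts, which must be computed or estimated in turn.

Is it necessary to count everything in order to remove the error altogether? The output is random, so an algorithm might hide its ignorance of some observations in noise that it has to add anyway.

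Some subsampling chains leave the posterior exactly invariant (Maclaurin and Adams, 2014; Bierkens et al., 2019; Zhang et al., 2020). They do not reproduce a prescribed transition or return an exact draw. The closest lower bounds are those of Johndrow et al. (2020), who compare runs on datasets that differ in unread positions. For generalized linear models they obtain a cost of order at least $N/\log N$ per effective sample. Zhang et al. (2020) bound the batch size of exact Metropolis–Hastings methods up to a constant. Ou and Wang (2026) find the optimal order of the number of stochastic gradient queries for smooth, strongly log-concave targets in fixed dimension. All of these results concern the order of magnitude of the number of reads.

In this paper, we show that an exact sampler on a sparse or high-dimensional simplex must make $N-o(N)$ reads, and we determine the $o(N)$ term with its sharp constant. It is governed by the smallest coordinate of the sampler's own output. We know of no earlier result on this term.

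Two ingredients of our sampler are classical. The signed inverse of binomial thinning is familiar from species estimation (Goodman, 1949; Good and Toulmin, 1956). Sampling first from a lower bound on the target, and otherwise from the remainder, is the composition method (Devroye, 1986), which also underlies Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005).

## 2 Exact Cox–Ingersoll–Ross Transitions

Let $z_1,\dots,z_N\in\{1,\dots,K\}$ have counts $s_1,\dots,s_K$, and fix a prior parameter $\alpha>0$. The full-data process has independent coordinates
$$\mathrm d\theta_k=(\alpha+s_k-\theta_k)\,\mathrm dt+\sqrt{2\theta_k}\,\mathrm dW_k .$$
Started from $\vartheta$, its state at time $h$ can be written as
$$\theta_k=\gamma y_k,\qquad y_k\mid I_k\sim\operatorname{Gamma}(\alpha+s_k+I_k,1),\qquad I_k\sim\operatorname{Poisson}(\lambda_k),\tag{1}$$
where $\gamma=1-e^{-h}$ and $\lambda_k=\vartheta_k/(e^h-1)$.

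We allow $h=\infty$. Then $\theta/\sum_k\theta_k$ has the Dirichlet posterior law. The total $\sum_k\theta_k$ is independent of it and has a known law, so drawing $\theta$ is equivalent to drawing from the posterior.

A *sampler* is a randomized algorithm that knows $N,K,\alpha,h,\vartheta$, reads observations in any adaptive order, and returns $y$. It is *exact* if $y$ has the law (1) for every $z\in\{1,\dots,K\}^N$. Only reads are counted, and computation is free. Let $U$ be the number of observations that it never reads. With $\mathcal E=\{k:s_k=0\}$ the set of empty categories, put
$$T=N\min_k y_k,\qquad T_0=N\min_{k\in\mathcal E}y_k ,$$
where $T_0=\infty$ if there are no empty categories.

We write $(x)_d=x(x-1)\cdots(x-d+1)$, $\alpha^{(d)}=\alpha(\alpha+1)\cdots(\alpha+d-1)$ and $|b|=\sum_kb_k$. In limits, $N\to\infty$ and $\alpha$ is fixed, while $K,h,\vartheta$ and $z$ may all depend on $N$.

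### 2.1 Laguerre-based exact algorithm

The algorithm first draws $I$, which needs no data, and sets $\nu_k=\alpha+I_k$. Omitting the subscript $k$, let $f_b$ be the $\operatorname{Gamma}(\nu+b,1)$ density. For a vector of counts $b$, let $\pi_b$ be the product of these densities. The remaining task is to sample from $\pi_s$. Define
$$f_b^{\,t}(y)=\sum_{i=0}^b\binom bi(-t)^if_{b-i}(y),\qquad w(b)=\frac{b(b+\nu-1)}{y}.$$

**Lemma 1.** *For all real $t$ and $\tau$,*
$$\sum_{j=0}^s\binom sj\tau^jf^{\,t}_{s-j}=f_s^{\,t-\tau}.\tag{2}$$
*If $t\ge0$ and $y\ge4t(\nu+b)$, then*
$$0\le f_b^{\,t}(y)\le f_b(y)\,e^{-tw(b)}.\tag{3}$$

Suppose that each observation is left unread independently with probability $\rho$, and that $b$ is the observed count. Then
$$q_\rho(y\mid b)=(1-\rho)^{-b}f_b^{\,\rho}(y)$$
integrates to one and, by (2), has expectation $f_s(y)$. The stochastic Cox–Ingersoll–Ross process uses an unbiased estimate of the shape parameter, whereas $q_\rho$ is an unbiased estimate of the density itself. It is a gamma density times a rescaled Laguerre polynomial, and by (3) it can be negative only near the boundary.

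The algorithm has parameters $c>0$, $\varepsilon\in(0,1/16]$ and $m_0\ge1$. At level $\rho$, put $m=N\rho$. We call a pair $(b,y)$ *certified* if

- (C1) $m^2/c^2\le N\min_ky_k<e^{2\varepsilon}m^2/c^2$;
- (C2) $(1-\varepsilon)m\le N-|b|\le(1+\varepsilon)m$;
- (C3) $\rho(\nu_k+b_k)\le\varepsilon y_k$ for every $k$;
- (C4) $\sum_kw_k(b_k)\ge(1-5\varepsilon)N$.

Let $Q_\rho(y)=\prod_kq_\rho(y_k\mid b_k)$ if $(b,y)$ is certified, and $Q_\rho(y)=0$ otherwise. By (C3) and (3), $Q_\rho\ge0$.

**Algorithm 1.**

1. Draw $I$, and independent uniform variables $V_0,V_1,\dots,V_N,\xi$ on $(0,1)$.
2. Visit the levels $\rho=e^{-\varepsilon(l+\xi)}$, $l=0,1,\dots$, while $N\rho\ge m_0$. At level $\rho$, read every $z_i$ with $V_i>\rho$ and form $Q_\rho$ from their counts. If the total integral of the functions formed so far exceeds $V_0$, return a draw from the density proportional to $Q_\rho$.
3. If nothing has been returned, read the remaining data. Return a draw from the density proportional to $\pi_s-D$, where $D$ is the subprobability density, given $I$ and $\xi$, of the values returned in step 2.

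Step 3 requires $D\le\pi_s$ on every dataset, including those whose unread part looks nothing like the part that was read. This requirement determines how large $c$ can be.

### 2.2 Theoretical analysis

Our first result is non-asymptotic and holds in every dimension. Let $U_k\ge U-s_k$ be the number of unread observations outside category $k$. Let $[x]_d$ be the piecewise linear interpolation of $n\mapsto(n)_d$ on the nonnegative integers, and set
$$g(t)=\max\bigl\{x\ge0:\ [x]_d\le t^d/\alpha^{(d)}\text{ for all }d\ge1\bigr\}.$$
In particular $g(t)\le t/\alpha$, with equality for $t\le\alpha$.

**Theorem 1.** *For every exact sampler, dataset, category $k$ and integer $d\ge1$,*
$$\mathbb E\bigl[(U_k)_d\bigm| y_k,\,(y_l)_{l\in\mathcal E}\bigr]\le\frac{(Ny_k)^d}{\alpha^{(d)}}.\tag{4}$$
*Consequently, if some category is empty, then $\mathbb E[U\mid T_0]\le g(T_0)$.*

The next two theorems show that (4) is asymptotically the only obstruction. Let $r_*=0.7968\ldots$ be the positive solution of $1-r=e^{-2r}$, and put
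$$c_*=\{r_*(1-r_*)\}^{-1/2}=2.485\ldots$$

**Theorem 2.** *Consider any sequence of problems for which $T\to\infty$ and $T/N^2\to0$ in probability.*

*(a) If $c>c_*$, then every exact sampler satisfies $\mathbb P(U\ge c\sqrt T)\to0$.*

*(b) If $c<c_*$, then Algorithm 1, with parameters depending only on $c$, is exact for all inputs. If also $K\le N^\kappa$ for some fixed $\kappa$, it satisfies $\mathbb P(U\ge c\sqrt T)\to1$.*

The binding alternative is a dataset in which a fraction $r_*$ of the unread observations belong to the category that received the smallest output.

When $T$ stays bounded, $T=T_0$ with probability tending to one. Indeed, each of the at most $N$ nonempty categories has $\mathbb P(Ny_k\le t)=O(N^{-1-\alpha})$. In this regime the function $g$ is itself attained.

**Theorem 3.** *For all $\varepsilon\in(0,1)$ and $L<\infty$ there is an exact sampler such that, along every sequence of problems with $K\le N^\kappa$,*
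$$\mathbb E[U;\,T_0\le L]\ge(1-\varepsilon)\,\mathbb E[g(T_0);\,T_0\le L]-o(1).$$

The proofs are in the Supplementary Material. The rates are explicit for a chain in equilibrium.

**Corollary 1.** *Fix $h\in(0,\infty]$, draw $\vartheta$ from the stationary law, and let $K_0=|\mathcal E|$. Theorem 2 applies in each of the following cases.*

*(i) $K$ is fixed, $K_0=1$ and the other counts diverge. The optimal saving $c_*\sqrt T$ is asymptotically distributed as $c_*(NG/\gamma)^{1/2}$, with $G\sim\operatorname{Gamma}(\alpha,1)$.*

*(ii) $1\ll K_0\ll N^\alpha$ and $K=O(K_0)$. The optimal saving is asymptotically distributed as*
$$c_*(N/\gamma)^{1/2}\{\Gamma(1+\alpha)E/K_0\}^{1/(2\alpha)},\qquad E\sim\operatorname{Exp}(1).$$

*(iii) The counts are equal, $K\to\infty$ and $K\log K=o(N)$. The optimal saving is asymptotic to $c_*N/\sqrt{\gamma K}$.*

*Moreover, if $F_\alpha$ is the $\operatorname{Gamma}(\alpha,1)$ distribution function, then for all $N$ and $K$ every exact sampler satisfies*
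$$\mathbb P(U\ge1)\le\int_0^1\{1-F_\alpha(t\alpha\gamma/N)\}^{K_0}\,\mathrm dt .\tag{5}$$
*The right-hand side tends to zero if $K_0\gg N^\alpha$.*

These limits come from exactness. In case (i), suppose that the nonempty counts are of order $N$. A stochastic Cox–Ingersoll–Ross step that omits $o(N)$ randomly chosen observations estimates those counts to within $o_P(\sqrt N)$, and it gets the empty count right. Its total variation error therefore vanishes. An exact step can omit only $O_P(\sqrt N)$ observations.

We do not treat the regime $T\asymp N^2$. Also, step 3 of Algorithm 1 may be expensive to compute. The algorithm shows that the bounds on data access are sharp, and we do not propose it as a practical replacement for counting.

## 3 Application to Sparse Vocabularies

The running example of Barile and Nemeth (2024) has $N=1000$, $\alpha=0.1$, $h=0.5$ and seven empty categories. Here $F_\alpha(t\alpha\gamma/N)\ge0.38\,t^{0.1}$ on $[0,1]$, and (5) is less than $0.06$. In equilibrium, any exact step therefore reads all $1000$ observations with probability above $0.94$.

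A larger dataset changes little, because the threshold $N^\alpha$ grows slowly. Take $N=10^9$, $\alpha=0.1$, $h=1$ and a vocabulary with $100$ unused words. Then $F_\alpha(t\alpha\gamma/N)\ge0.1\,t^{0.1}$, and (5) is at most $10!/10^{10}<4\times10^{-4}$. An exact step reads every one of the billion observations with probability above $0.999$.

Theorem 1 holds dataset by dataset, so it also applies to a sampler designed around a guess for the counts. A control variate built from such a guess cannot improve these bounds, even when the guess is correct, as long as the sampler must remain exact when it is wrong.

## References

Baker, J., Fearnhead, P., Fox, E. B. and Nemeth, C. (2018). Large-scale stochastic sampling from the probability simplex. *NeurIPS*. arXiv:1806.07137.

Barile, F. and Nemeth, C. (2024). Control variate-based stochastic sampling from the probability simplex. arXiv:2410.00845.

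Bierkens, J., Fearnhead, P. and Roberts, G. (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* 47.

Blei, D. M., Ng, A. Y. and Jordan, M. I. (2003). Latent Dirichlet allocation. *J. Mach. Learn. Res.* 3.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Cox, J. C., Ingersoll, J. E. and Ross, S. A. (1985). A theory of the term structure of interest rates. *Econometrica* 53.

Devroye, L. (1986). *Non-Uniform Random Variate Generation*. Springer.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

Goodman, L. A. (1949). On the estimation of the number of classes in a population. *Ann. Math. Statist.* 20.

Johndrow, J. E., Pillai, N. S. and Smith, A. (2020). No free lunch for approximate MCMC. arXiv:2010.12514.

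Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.

Maclaurin, D. and Adams, R. P. (2014). Firefly Monte Carlo: exact MCMC with subsets of data. arXiv:1403.5693.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.

Ou, W. and Wang, X. (2026). Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590.

Patterson, S. and Teh, Y. W. (2013). Stochastic gradient Riemannian Langevin dynamics on the probability simplex. *NeurIPS*.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

Zhang, R., Cooper, A. F. and De Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis–Hastings. *NeurIPS*. arXiv:2006.11677.

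---

# Supplementary Material

Appendix 1 proves the bounds that hold for all exact samplers. Appendix 2 analyses Algorithm 1. Appendix 3 proves Theorem 3 and Corollary 1.

We use two facts throughout. First, for $G\sim\operatorname{Gamma}(a,1)$,
$$\frac{e^{-u}u^a}{\Gamma(a+1)}\le\mathbb P(G\le u)\le\frac{u^a}{\Gamma(a+1)}\le\Bigl(\frac{eu}a\Bigr)^a.\tag{6}$$
Second, the function
$$\psi(r)=2-\log r+\frac{1-r}{r}\log(1-r),\qquad 0<r\le1,$$
has derivative $\{-\log(1-r)-2r\}/r^2$. Its minimum is therefore $\psi(r_*)=2\log c_*$.

## Appendix 1: Bounds for all exact samplers

*Proof of Theorem 1.* Fix an ordered $d$-tuple of distinct positions outside category $k$. Let $z'$ be the dataset in which these positions are relabelled $k$. With the same random seed, the runs on $z$ and $z'$ coincide whenever the run on $z$ reads none of them. So for any event $A$ determined by $y_k$ and $(y_l)_{l\in\mathcal E}$,
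$$\mathbb P_z(A,\ \text{the tuple is unread})\le\mathbb P_{z'}(A).$$

By exactness these coordinates are independent, and among them only $y_k$ changes its law. In the mixture (1), the density of its $i$th component is multiplied by $y_k^d/(\alpha+s_k+i)^{(d)}\le y_k^d/\alpha^{(d)}$. Hence $\mathbb P_{z'}(A)\le\mathbb E_z[y_k^d;A]/\alpha^{(d)}$. Summing over the at most $N^d$ tuples gives (4).

For $k\in\mathcal E$ we have $U_k=U$, and the conditioning in (4) does not depend on $k$. Taking the minimum over $k\in\mathcal E$ gives $\mathbb E[(U)_d\mid T_0]\le T_0^d/\alpha^{(d)}$. Since $[\,\cdot\,]_d$ is convex, Jensen's inequality gives $\mathbb E[U\mid T_0]\le g(T_0)$. ∎

*Proof of Theorem 2(a).* Choose $\varepsilon>0$ with $(1-\varepsilon)c>c_*$. Let $Y=\min_ky_k$, fix $\eta\in(0,1)$, and define $\bar u$ by $\mathbb P(Y>\bar u)=\eta$. By independence,
$$\sum_k\mathbb P(y_k\le\bar u)\le\log(1/\eta).$$
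If $U\ge c\sqrt T$, then $m=\lceil c\sqrt T\rceil$ satisfies $U\ge m$ and $Y\le u_m:=m^2/(c^2N)$. So for any fixed $m_1$ and $\delta>0$,
$$\mathbb P(U\ge c\sqrt T)\le\eta+o(1)+\sum_{m_1\le m\le\delta N}\ \sum_k\mathbb P(U\ge m,\ y_k\le u_m\wedge\bar u).\tag{7}$$

Suppose first that $s_k\le\varepsilon m$. On $\{U\ge m\}$ we have $U_k\ge n:=\lceil(1-\varepsilon)m\rceil$. With $d=\lceil r_*n\rceil$, Stirling's formula gives
$$\log\{\alpha^{(d)}(n)_d\}=d\{2\log n-\psi(r_*)\}+O(\log m).$$
By (4) and Markov's inequality, the term in (7) is at most
$$\Bigl(\frac{c_*m}{cn}\Bigr)^{2d}m^{O(1)}\,\mathbb P(y_k\le\bar u).$$
The prefactor decays exponentially in $m$, uniformly in $N$ and $k$.

At most $N/(\varepsilon m)$ categories have $s_k>\varepsilon m$. By (6), each has $\mathbb P(y_k\le u_m)\le x^{\varepsilon m}$, where $x=em/(\varepsilon c^2N)$. Together they contribute $O(x^{\varepsilon m-1})$. This is $O(2^{-\varepsilon m})$ when $\delta$ is small and $m_1\ge1/\varepsilon$.

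In (7), let $N\to\infty$, then $m_1\to\infty$, then $\eta\to0$. ∎

## Appendix 2: Analysis of Algorithm 1

### Three lemmas

*Proof of Lemma 1.* We have $\sum_bf_b^{\,t}x^b/b!=e^{-tx}\sum_bf_bx^b/b!$. Multiplying by $e^{\tau x}$ and comparing coefficients gives (2).

The monic Laguerre polynomial of degree $b$ and parameter $\nu-1$ is
$$P_b(x)=\sum_i\binom bi(-1)^i(\nu+b-1)_i\,x^{b-i}.$$
Its zeros $x_1,\dots,x_b$ are positive, and $P_{i+1}=(x-2i-\nu)P_i-i(i+\nu-1)P_{i-1}$ (Szegő, 1975, §§3.3, 5.1). The zeros are therefore the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $2i+\nu$, $0\le i<b$, and off-diagonal entries $\sqrt{i(i+\nu-1)}$, $1\le i<b$. Its row sums give $x_i\le4(\nu+b)$, and its trace gives $\sum_ix_i=b(b+\nu-1)$.

Since $f_{b-i}/f_b=(\nu+b-1)_i/y^i$, we have
$$f_b^{\,t}(y)=f_b(y)\prod_{i=1}^b(1-tx_i/y),$$
and (3) follows. ∎

**Lemma 2.** *Suppose that the data are read in finitely many stages, and that at stage $l$ an integrable function $Q_l\ge0$ is computed from what has been read. Suppose that $\mathbb E\sum_lQ_l(y)\le\pi_s(y)$ for all datasets and all $y$. Then the stopping rule of step 2, followed by step 3, has output density $\pi_s$. It stops in step 2 with probability $\mathbb E\min(1,M)$, where $M=\sum_l\int Q_l$.*

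*Proof.* Given the reading schedule, the probability of stopping at stage $l$ is at most $\int Q_l$, and these probabilities sum to $\min(1,M)$. Hence $D\le\mathbb E\sum_lQ_l\le\pi_s$. Step 3 is reached with probability $\int(\pi_s-D)$, so it contributes exactly $\pi_s-D$. ∎

**Lemma 3.** *If $y\sim\pi_b$, then $N^{-1}\{\sum_kw_k(b_k)-|b|\}\to0$ in probability, uniformly over $K$, $\nu_k\ge\alpha$ and $|b|\le N$.*

*Proof.* For $b_k\ge1$, write $w_k(b_k)=b_kR_k$ with $R_k=(\nu_k+b_k-1)/y_k$. The $R_k$ are independent with mean one. Since $\nu_k+b_k\ge1+\alpha$, they are uniformly bounded in $L^p$ for $p=1+(\alpha\wedge1)/2$.

If $b_k>\sqrt N$, then $\operatorname{Var}R_k=O(N^{-1/2})$, so these categories contribute $o(1)$ in $L^1$. For the others we use the inequality $\mathbb E|\sum X_k|^p\le2\sum\mathbb E|X_k|^p$, valid for independent centred variables and $1\le p\le2$ (von Bahr and Esseen, 1965). It suffices because $\sum(b_k/N)^p\le N^{-(p-1)/2}$ over these categories. ∎

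We also record that, for $0\le b\le s$,
$$0\le w(s)-w(b)\le2(\nu+s)(s-b)/y.\tag{8}$$

### Proof of Theorem 2(b)

We show that for any parameter $c<c_*$, all sufficiently small $\varepsilon$ and large $m_0$, the algorithm is exact and stops in step 2 with probability tending to one. When it stops there, (C1) and (C2) give $U\ge(1-\varepsilon)e^{-\varepsilon}c\sqrt T$. Taking the parameter close to $c_*$ then proves the theorem. Write $A_k=\nu_k+s_k$.

**Step 1: exactness.** Fix $s$ and $y$. At most one level $\rho$ satisfies (C1), so by Lemma 2 it suffices to show that
$$\frac{\mathbb EQ_\rho(y)}{\pi_s(y)}=\sum_{j:\ (s-j,\,y)\text{ certified}}\ \prod_k\binom{s_k}{j_k}\rho^{j_k}\frac{f^{\,\rho}_{s_k-j_k}(y_k)}{f_{s_k}(y_k)}\ \le\ 1.\tag{9}$$

Let $B=\{k:y_k<4\rho A_k\}$. For $k\notin B$, Lemma 1 shows that the factors are nonnegative for all $0\le j_k\le s_k$ and sum to one. This proves (9) when $B$ is empty.

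Suppose that $B$ is nonempty and that the sum has at least one term. For any term and any $k\in B$, conditions (C3) and (C1) give
$$j_k\ge(1-4\varepsilon)A_k,\qquad \rho/y_k\le c^2/m,\qquad A_k>m/(4c^2).$$
Put $d=\sum_{k\in B}j_k$, $n=(1+\varepsilon)m$ and $r=d/n$. Using (C2), we obtain
$$m/33\le d\le n,\qquad \sum_{k\in B}A_k\le2m .$$

*Factors in $B$.* By (C3) and (3), the $k$th factor is at most
$$\binom{s_k}{j_k}\Bigl(\frac{\rho}{y_k}\Bigr)^{j_k}(A_k-1)_{j_k}\le\binom{s_k}{j_k}\binom{\lfloor A_k\rfloor}{j_k}\,j_k!\,\Bigl(\frac{c^2}m\Bigr)^{j_k}.$$
Let $H$ be the binary entropy function, so that $\sum_{j\ge(1-4\varepsilon)a}\binom aj\le e^{aH(4\varepsilon)}$ for integers $a\ge0$. The products of the binomial coefficients therefore sum to at most $e^{4mH(4\varepsilon)}$ over all admissible $(j_k)_{k\in B}$. The remaining factors have product at most $d!\,(c^2/m)^d$.

*Factors outside $B$.* For a certified $b=s-j$, condition (C3) gives $\sum_{k\in B}w_k(b_k)\le2m\varepsilon/\rho=2\varepsilon N$. By (C4) and (8),
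$$\sum_{k\notin B}w_k(s_k)\ge(1-7\varepsilon)N .$$
Given $(j_k)_{k\in B}$, condition (C2) requires $J:=\sum_{k\notin B}j_k\le n-d$. The indicator of this event is at most $(1-r)^{J-(n-d)}$, with $0^0=1$. Insert this bound and drop the other constraints. By (2) and (3), the sum over $(j_k)_{k\notin B}$ is at most
$$(1-r)^{-(n-d)}\prod_{k\notin B}\frac{f_{s_k}^{\,r\rho}(y_k)}{f_{s_k}(y_k)}\le(1-r)^{-(n-d)}e^{-r(1-7\varepsilon)m}.$$

*Combining the bounds.* We have $\log d!=d\log d-d+O(\log m)$, $n-d=d(1-r)/r$ and $r(1-7\varepsilon)m\ge(1-8\varepsilon)d$. The logarithm of the sum in (9) is therefore at most
$$\max_d\ d\{2\log c-\psi(r)+9\varepsilon\}+4mH(4\varepsilon)+O(\log m),$$
where the implied constant is absolute. Since $\psi\ge2\log c_*$, this is at most
$$m\Bigl\{-\tfrac2{33}\log(c_*/c)+10\varepsilon+4H(4\varepsilon)\Bigr\}+O(\log m).$$
It is negative when $\varepsilon$ is small and $m\ge m_0$ is large, whatever $N$, $K$ and $\nu$ may be. This proves exactness.

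**Step 2: the scale of the minimum.** It remains to show that $M\ge1-o_P(1)$. The hypotheses on $T$ hold conditionally on $I$, outside an event of vanishing probability. We may therefore treat $\nu$ as deterministic.

Let $F_k$ be the distribution function of $y_k$, let $Y=\min_ky_k$, and put
$$\Lambda(u)=-\log\mathbb P(Y>u)\ge\sum_kF_k(u).$$
Define $u_N$ by $\Lambda(u_N)=1$. Markov's inequality gives $A_k\ge u_N/e$ for every $k$.

With $\alpha'=\alpha\wedge1$, each $y_k^{\alpha'}$ has a log-concave density and hence a log-concave survival function. So $x\mapsto\Lambda(x^{1/\alpha'})$ is convex, and $\Lambda(Lu)\ge L^{\alpha'}\Lambda(u)$ for $L\ge1$. Thus $\log(Y/u_N)$ is tight, and $1/N\ll u_N\ll N$.

Passing to subsequences, we may assume that $u_N$ is bounded or tends to infinity. In the second case, the negative log-density of $(\sqrt{y_k})_k$ eventually has Hessian at least twice the identity. The Brascamp–Lieb (1976) inequality then bounds the variance of every 1-Lipschitz function by $1/2$. In particular $\operatorname{Var}\sqrt Y\le1/2$, so $Y/u_N\to1$ in probability.

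Condition (C1) assigns an interval of values of $Y$ to each level. The logarithms of the endpoints form a uniformly shifted lattice of spacing $2\varepsilon$. After discarding a set of $\xi$ of vanishing probability and fixing $\xi$, we may therefore assume:

$(\ast)$ if $u_N\to\infty$, then $\mathbb P(Y\ge u)$ is within $o(1)$ of $0$ or $1$ at every endpoint $u$.

Fix $L>1$, and consider the boundedly many levels whose intervals meet $[u_N/L,Lu_N]$. At each of them,
$$N\rho^2\asymp u_N,\qquad \rho\to0,\qquad m\to\infty,\qquad \rho/u_N\asymp1/m .$$
We claim that for every constant $C$,
$$\sum_k(C\rho)^{A_k}\to0.\tag{10}$$
If $\rho>N^{-1/4}$, every $A_k$ is at least of order $\sqrt N$, and (10) follows from $K\le N^\kappa$. If $\rho\le N^{-1/4}$, the terms with $A_k\ge4\kappa+1$ are $o(N^{-\kappa})$. The other terms are uniformly $o(F_k(u_N))$, by (6) and $\rho/(u_N\wedge1)\to0$. Since $\sum_kF_k(u_N)\le1$, (10) follows.

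**Step 3: the mass at one level.** Fix one of these levels, and let $u$ be either endpoint of its interval. Put $t_k=\rho A_k/\varepsilon$ and
$$X_k=\int_{u\vee t_k}^\infty q_\rho(y\mid b_k)\,\mathrm dy,\qquad X(u)=\prod_kX_k,\qquad x_k=1-F_k(u).$$
We claim that
$$X(u)=\mathbb P(Y\ge u)+o_P(1).\tag{11}$$
The $X_k$ are independent and nonnegative, and $\mathbb EX_k\le x_k\le1$. Telescoping the products gives
$$\mathbb E|X(u)-\mathbb P(Y\ge u)|\le\sum_k\mathbb E|X_k-x_k|.$$

Omit the subscript $k$. Since $|f_b^{\,\rho}|\le f_b^{-\rho}$, identity (2) gives $\mathbb E|q_\rho|\le f_s^{-2\rho}$. For $1\le b\le s$, integration by parts and (6) give
$$\int_0^tf_{b-1}=\int_0^tf_b+f_b(t)\le(1+A/t)\int_0^tf_b .$$
Therefore
$$\int_0^tf_s^{-2\rho}\le F(t)\exp\{2\rho s(1+A/t)\}.\tag{12}$$
At $t=t_k$, this is at most $(C\rho)^{A_k}$ with $C=e^5/\varepsilon$. Above $t_k$, the function $q_\rho$ is nonnegative with expectation $f_s$. Since $\int q_\rho=1$, it follows that
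$$\mathbb E|X_k-x_k|\le(C\rho)^{A_k}+2F_k(u).\tag{13}$$

Pass to a subsequence along which $\mathbb P(Y\ge u)$ converges. If the limit is $0$, then (11) follows from $X(u)\ge0$ and $\mathbb EX(u)\le\mathbb P(Y\ge u)$. If the limit is $1$, then $\Lambda(u)\to0$, and (11) follows from (10) and (13).

Otherwise $\sum_kF_k(u)=O(1)$, and by $(\ast)$ the endpoint $u\asymp\rho m$ is bounded. We split the categories into two groups.

*Categories with $A_k>m^{1/3}$.* Here $F_k(u)\le(eu/A_k)^{A_k}$ decays faster than any power of $N$. Indeed, either $m>N^{1/4}$, or $u=O(N^{-1/2})$ while $A_k\to\infty$. By (10) and (13), these categories contribute $o(1)$.

*Categories with $A_k\le m^{1/3}$.* Here $t_k\le u$ eventually, and $\zeta:=2\rho s(1+A/u)=O(m^{-1/3})$. Write
$$q_\rho=(1-\rho)^{-s}\mathbf 1\{b=s\}f_s+\tilde q .$$
The first term on the right accounts for the leading term $f_s$ of $f_s^{-2\rho}$, so $\mathbb E|\tilde q|\le f_s^{-2\rho}-f_s$. Also $\mathbb E|(1-\rho)^{-s}\mathbf 1\{b=s\}-1|\le2\rho s$. By (12),
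$$\mathbb E|X_k-x_k|\le\int_0^u\mathbb E|q_\rho-f_s|\le(e^\zeta-1+2\rho s)F_k(u)=o(F_k(u)),$$
uniformly in $k$. Summing over $k$ completes the proof of (11).

**Step 4: conclusion.** On $\mathcal G=\{y:y_k\ge t_k\text{ for all }k\}$, the product $\prod_kq_\rho(y_k\mid b_k)$ is nonnegative with expectation $\pi_s$, and (C3) holds. Apply (11) at both endpoints. The integral of the product over the part of $\mathcal G$ satisfying (C1) is then the $\pi_s$-probability of (C1), up to $o_P(1)$.

By Lemma 3 and Markov's inequality, the further restriction $\sum_kw_k(s_k)\ge(1-\varepsilon)N$ removes only $o_P(1)$ of this mass. Condition (C2) holds with probability tending to one, because $m\to\infty$. When it holds, (8) gives
$$\sum_k\{w_k(s_k)-w_k(b_k)\}\le4\varepsilon N\qquad\text{on }\mathcal G,$$
so (C4) holds on the restricted set.

Summing over the levels, $M\ge\mathbb P(u_N/L\le Y\le Lu_N)-o_P(1)$. Let $L\to\infty$ and use tightness. ∎

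## Appendix 3: The bounded regime and the examples

*Proof of Theorem 3.* Put $n_0=\lceil g(L)\rceil$ and $p_n(t)=(1-|n-g(t)|)_+$. Then, for $t\le L$ and $d\ge1$,
$$\sum_{n=1}^{n_0}p_n(t)(n)_d=[g(t)]_d\le t^d/\alpha^{(d)},\qquad\sum_{n=1}^{n_0}p_n(t)\le1.\tag{14}$$

Fix a small $\delta<\alpha/L$. Draw $I$, and read the data in uniformly random order. The stages are the times at which $n=n_0,\dots,1$ observations remain unread. At stage $n$, with observed counts $b$, let
$$Q_n(y)=(1-\varepsilon)\,p_n(T)\,\pi_b(y)$$
if the following three conditions hold, and $Q_n(y)=0$ otherwise:

- $T=N\min_ky_k\le L$;
- for every $k$, either $\nu_k+b_k=\alpha$ or $\nu_k+b_k\le\delta Ny_k$;
- $\sum_kw_k(b_k)\le(1+\delta)N$.

We apply Lemma 2 to these functions.

*Exactness.* Fix $s$ and $y$ for which the conditions can hold at some stage. Let $B=\{k:\delta Ny_k<\alpha\}$ and $d=\sum_{k\in B}s_k$.

For $k\in B$, the second condition forces $\nu_k=\alpha$ and $b_k=0$. So the $d$ observations in these categories must all be unread. Their contribution to $\pi_b/\pi_s$ is
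$$\prod_{k\in B}\alpha^{(s_k)}y_k^{-s_k}\le\alpha^{(d)}(N/T)^d.$$

For $k\notin B$ we have $A_k\le(1+n_0/\alpha)\delta Ny_k$. By (8) and the third condition, $\sum_{k\notin B}w_k(s_k)\le(1+C\delta)N$, where $C$ depends only on $n_0$ and $\alpha$. Each of the other $n-d$ unread observations contributes a factor of at most $w_k(s_k)/s_k$, where $k$ is its category.

Averaging over the $\binom Nn$ possible unread sets gives, for $n\ge d$,
$$\frac{\mathbb EQ_n(y)}{\pi_s(y)}\le(1-\varepsilon)\,p_n(T)\binom Nn^{-1}\alpha^{(d)}\Bigl(\frac NT\Bigr)^d\frac{\{(1+C\delta)N\}^{n-d}}{(n-d)!}.$$
For $n<d$ the left-hand side is zero. By (14), the sum over $n$ is at most
$$(1-\varepsilon)(1+C\delta)^{n_0}N^{n_0}/(N)_{n_0}.$$
This is at most one when $\delta$ is small and $N$ is large. For smaller $N$, the sampler reads everything.

*Saving.* Let $\Sigma=N^{-\alpha}\sum_{k\in\mathcal E}e^{-\lambda_k}$. Along a subsequence on which $\Sigma\to\infty$, (6) gives $T_0\to0$ in probability, and the claim is trivial. So assume that $\Sigma$ is bounded.

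Let $\mathcal G$ be the event that $\nu_k+b_k\le\delta Ny_k$ for every $k$ with $s_k+I_k\ge1$, and put $x=e/(\delta N)$. By (6), for every possible $b$,
$$\pi_b(\mathcal G^c)\le Nx^{1+\alpha}+n_0x^\alpha+\sum_{k\in\mathcal E}\mathbf 1\{I_k\ge1\}\,x^{\alpha+I_k}.$$
The last sum has expectation $x^\alpha\sum_{k\in\mathcal E}e^{-\lambda_k}(e^{\lambda_kx}-1)$. Splitting at $\lambda_k=\sqrt N$ bounds this by $O(\Sigma N^{-1/2})+Ke^{-\sqrt N/2}=o(1)$.

On $\mathcal G$ the second condition holds. Since $\alpha/\delta>L$, on $\mathcal G$ we also have $T\le L$ if and only if $T_0\le L$, and then $T=T_0$. The third condition holds with probability $1-o(1)$ by Lemma 3. Finally, the law of $T_0$ under $\pi_b$ does not depend on $b$.

Hence both $\int Q_n$ and $\int_{\{T_0\le L\}}Q_n$ equal
$$(1-\varepsilon)\,\mathbb E[p_n(T_0);\,T_0\le L\mid I]+o_P(1).$$
With probability tending to one the total mass is below one, in which case stage $n$ stops with probability exactly $\int Q_n$. Multiply by $n$, sum, and use $\sum_nnp_n(t)=g(t)$. ∎

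*Proof of Corollary 1.* In equilibrium the $\theta_k$ are independent $\operatorname{Gamma}(\alpha+s_k,1)$ variables, and $T=N\min_k\theta_k/\gamma$.

In case (i), $\min_k\theta_k$ converges in law to $G$. In case (ii), (6) gives
$$\mathbb P\bigl(K_0^{1/\alpha}\min_k\theta_k>t\bigr)\to\exp\{-t^\alpha/\Gamma(1+\alpha)\},$$
because the nonempty categories contribute $O(KK_0^{-1-1/\alpha})=o(1)$. In case (iii), Chernoff's bound and a union bound give $(K/N)\min_k\theta_k\to1$ in probability.

In each case the hypotheses of Theorem 2 hold conditionally on $\vartheta$, outside an event of vanishing probability.

Finally, Theorem 1 gives $\mathbb P(U\ge1)\le\mathbb E\min(1,T_0/\alpha)$, which is the integral in (5). If $K_0\gg N^\alpha$, it tends to zero by (6) and dominated convergence. ∎
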